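# Sparse tensor cubature for nonlinear functionals and sequential Bayesian design problems governed by parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparse tensor product cubature keeps its optimal convergence rate when the integral is replaced by a nonlinear functional of the underlying product measure. Suppose that the functional is Gevrey regular in the positions of the cubature nodes, with $\ell^p$-summable sensitivities, and can be evaluated on discrete measures at polynomial cost. Then accuracy $\varepsilon$ is reached with total work $\mathcal O(\varepsilon^{-p/(2-p)})$ in any dimension, which is the rate $N^{-(2/p-1)}$ of a single integral. We verify the hypotheses, uniformly in the number of stages, for nested entropic integrals, for non-Markovian multistage linear-quadratic control, and for entropy-regularized sequential Bayesian design with summable signal amplitudes. In the last case the optimal adaptive policy is computed with an arbitrarily small loss in the exponent. No deterministic method has a better exponent, a single scenario tree converges only logarithmically, and the unregularized design problem is NP-hard.

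## 1 Introduction

Experiments are often carried out in stages, and the design of each stage may then depend on the data collected so far. In the Bayesian formulation, the best policy solves a dynamic program that alternates between integrals over the unknown parameter, integrals over future data, and optimization over the design. If the forward model is a partial differential equation (PDE) with an uncertain coefficient, these integrals are high-dimensional. Discretizing them one inside another multiplies the numbers of nodes, so the convergence rate deteriorates with every stage.

Kaarnioja and Schillings [15] treated the first instance of this difficulty, the expected information gain (EIG) of one fixed design. This is a double integral with the function $x\log x$ between the two integrations. For Gevrey regular forward models, they combine two lattice rules in a sparse tensor product and obtain an error of order $N^{-1+\delta}$ from $N$ evaluations, independently of the parameter dimension. Their argument linearizes this particular nonlinearity. They point to general nested expectations and to sequential data collection as directions for further work.

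We show that the phenomenon depends neither on the form of the nonlinearity nor on the depth of nesting. Symmetry takes the place of linearity. A functional of a measure is unchanged when equally weighted nodes are permuted, and this forces its Taylor coefficients to be polynomials in the moments. A Gauss rule therefore has the same order for a smooth nonlinear functional as for an integral. In consequence, a multistage problem can be solved by taking a signed sum of the solutions of many very small discrete problems of the same kind.

### 1.1 Literature overview

Nested Monte Carlo loses rate with each level of nesting [17]. Multilevel methods restore the cost $\varepsilon^{-2}$ for the EIG [10] and for smooth problems of fixed depth [21]; see also [18]. For two levels, faster convergence is known from sparse tensor products [9, 15], multilevel quasi-Monte Carlo [1], and kernel quadrature [3]. Median quasi-Monte Carlo converges superpolynomially for analytic two-level problems, with bounds that depend on the dimensions [2].

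Sequential design is usually approached by approximate dynamic programming [14] or by training a parametrized policy [6, 20]. Sampled scenario trees for multistage problems grow exponentially with the horizon [19]. Entropy regularization is known to permit planning at a cost of about $\varepsilon^{-4}$ in discounted Markov decision problems [12]. We are not aware of an earlier higher-order rate for sequential design that is uniform in the dimension and the horizon.

Our algorithm is the combination technique [11]. Tempone and Wolfers [22] analyze it abstractly, and Nobile and Vanzan [16] apply it to optimal control of random PDEs. Both analyses start from a decay hypothesis on the mixed differences. Here that decay is proved for general smooth functionals of a product measure.

The exponent $2/p-1$ for holomorphic integrands, and its origin in the cancellation of linear terms, are due to Zech and Schwab [23]. Lemma 3.1 is a discrete form of the known fact that symmetric polynomials on $L^\infty$ are polynomials in the moments [7]. Our use of Faà di Bruno's formula and of a cutoff for the data follows [15].

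### 1.2 Outline of the paper

The contributions are as follows.

- We prove that every functional satisfying Assumption 2.1 can be computed with work $\mathcal O(\varepsilon^{-p/(2-p)})$ (Theorem 6.1). The exponent does not depend on the degree of the polynomial cost of the discrete solver.
- We obtain this exponent for nested integrals and multistage control (Corollary 6.2). Up to an arbitrarily small loss, we also obtain it for the value and policy of regularized sequential design (Theorem 6.3, Corollary 6.4). There the constant is independent of the parameter dimension, the number of observations, and the horizon.
- We prove that the exponent is optimal, that no single scenario tree converges algebraically, and that the regularization cannot be removed unless P = NP (Section 7).

Section 2 gives the abstract setting and Section 3 bounds the mixed differences. The model problems are introduced in Section 4 and their regularity is established in Section 5. Section 6 contains the main results, Section 7 the lower bounds, and Section 8 the conclusions. Two technical proofs are in Appendix A.

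### 1.3 Notations and preliminaries

Let $U:=[-\frac12,\frac12]$. We use standard multi-index notation. Let $\beta\ge1$ and let $\boldsymbol b=(b_j)_{j\ge1}$ be nonnegative. A smooth Banach space valued function $f$ on $U^d$ belongs to $\mathcal G(R,\beta,\boldsymbol b)$ if
$$\|\partial^{\boldsymbol m}f(\boldsymbol x)\|\le R\,(|\boldsymbol m|!)^\beta\boldsymbol b^{\boldsymbol m}\qquad\text{for all }\boldsymbol m\in\mathbb N_0^d,\ \boldsymbol x\in U^d.$$
This is the regularity assumption of [15]. We write $\pi(f):=\int f\,\mathrm d\pi$, $\mathcal I$ for mutual information, and $\operatorname{Log}$ for the principal logarithm. Constants $C$ and $c$ may change from line to line.

## 2 Problem setting

Let $\mu_1,\dots,\mu_d$ be probability measures on $U$ with positive densities and means $\bar x_j$. We wish to compute $F(\boldsymbol\mu)$, where $F$ maps $d$-tuples $\boldsymbol\nu$ of probability measures on $U$ into a Banach space.

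If $X_j$ are $U$-valued random variables on finite probability spaces $\Omega_j$, we write $F[\boldsymbol X]$ for the value of $F$ at their laws. We call $X_j$, or its law, *admissible* if it takes values in the interior of $U$ and
$$\mathbb E\,\mathrm e^{\lambda X_j}\le\int \mathrm e^{\lambda x}\,\mathrm d\mu_j(x)\qquad\text{for all }\lambda\in\mathbb R.$$

**Assumption 2.1.**

- **(A1.1)** $F$ is continuous under weak convergence.
- **(A1.2)** For any fixed numbers of atoms, which may coincide, $F$ is a $C^\infty$ function of the nodes and the positive weights.
- **(A1.3)** For all admissible $X_j$, all $W_j:\Omega_j\to[-1,1]$, and all $\boldsymbol m\ne\boldsymbol 0$,
$$\Big\|\partial_{\boldsymbol z}^{\boldsymbol m}F\big[(X_j+z_jW_j)_j\big]\Big|_{\boldsymbol z=\boldsymbol 0}\Big\|\le C_F\,(|\boldsymbol m|!)^\beta\boldsymbol b^{\boldsymbol m}.$$
- **(A1.4)** Suppose that $\nu_j$ has $n_j$ atoms and equals $\delta_{\bar x_j}$ whenever $n_j=1$. Then $F(\boldsymbol\nu)$ can be evaluated with work at most $C_WM^\omega$, where $M:=\prod_jn_j$ and $\omega\ge1$ is fixed.

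The integral of $f\in\mathcal G(R,\beta,\boldsymbol b)$ satisfies these conditions with $C_F=R$ and $\omega=1$. Restricting (A1.3) to admissible variables only weakens it, and will be needed for Gaussian noise.

An evaluation of the model counts as one unit of work, as in [15], and so does an arithmetic operation or an elementary function. The univariate rules and the index set below do not depend on the particular functional and are regarded as precomputed.

## 3 Gauss rules for nonlinear functionals

Fix an integer $r\ge2$ and let $Q_{j,0}:=\delta_{\bar x_j}$. For $\ell\ge1$, split $U$ into $2^{\ell-1}$ equal cells. Let $Q_{j,\ell}$ be the probability measure obtained by replacing $\mu_j$ on each cell by its $r$-point Gauss rule. These measures converge weakly to $\mu_j$. They are admissible: for $\ell=0$ by Jensen's inequality, and otherwise because a Gauss rule underestimates the integral of a function with nonnegative derivative of order $2r$.

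Set $(m_1,h_1):=(2,1)$ and $(m_\ell,h_\ell):=(2r,2^{2-\ell})$ for $\ell\ge2$. Then
$$Q_{j,\ell}\text{ and }Q_{j,\ell-1}\text{ have equal moments of orders }0,\dots,m_\ell-1\text{ on each cell of width }h_\ell.\tag{3.1}$$

**Lemma 3.1.** *Assume (A1.2) and fix all arguments of $F$ but one at finitely supported measures. Fix interior points $c_1,\dots,c_n$ of $U$ and probabilities $w_1,\dots,w_n>0$. Given finitely supported probability measures $\rho_i$ on $\mathbb R$, let $\nu_z$ be the mixture, with weights $w_i$, of the images of $\rho_i$ under $y\mapsto c_i+zy$. Then $\partial_z^mF(\nu_z)|_{z=0}$ depends on the $\rho_i$ only through their moments of order at most $m$.*

*Proof.* By applying linear functionals we may assume that $F$ is real-valued. First let each $\rho_i$ be uniform on $N\ge m$ points $y_{i,1},\dots,y_{i,N}$, with repetitions allowed. By the chain rule, the derivative is a polynomial of degree at most $m$ in these points. It is symmetric in $y_{i,1},\dots,y_{i,N}$ for each $i$. By the fundamental theorem on symmetric polynomials and Newton's identities, it equals a polynomial $P_N$ in the moments of orders $1,\dots,m$ of the $\rho_i$.

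Repeating every point $N'$ times shows that $P_N=P_{NN'}$ on all moment vectors of $N$-point measures. These vectors contain an open set, since the Jacobian of the moment map is of Vandermonde type. Hence $P_N$ does not depend on $N$, and one polynomial represents the derivative for all $\rho_i$ with rational weights. By (A1.2), the identity extends to arbitrary weights by continuity. ∎

For $\boldsymbol\ell\in\mathbb N_0^d$ with support $\mathfrak u$, let $\boldsymbol Q_{\boldsymbol\ell}:=(Q_{j,\ell_j})_j$ and define
$$\Delta_{\boldsymbol\ell}F:=\sum_{\mathfrak v\subseteq\mathfrak u}(-1)^{|\mathfrak v|}F(\boldsymbol Q_{\boldsymbol\ell-\mathbf 1_{\mathfrak v}}),\qquad e_{\boldsymbol\ell}:=\Big(\Big(\sum_{j\in\mathfrak u}m_{\ell_j}\Big)!\Big)^\beta\prod_{j\in\mathfrak u}(b_jh_{\ell_j})^{m_{\ell_j}}.$$

**Lemma 3.2.** *Under (A1.2) and (A1.3), $\|\Delta_{\boldsymbol\ell}F\|\le C_Fe_{\boldsymbol\ell}$ for all $\boldsymbol\ell\ne\boldsymbol 0$.*

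*Proof.* For $j\in\mathfrak u$, let $Y_j^+\sim Q_{j,\ell_j}$ and $Y_j^-\sim Q_{j,\ell_j-1}$. Let $Z_j^\pm$ be the conditional mean of $Y_j^\pm$ given the cell of width $h_{\ell_j}$ that contains it. For $z\in[0,1]$ put
$$X_j^\pm(z):=Z_j^\pm+z\,(Y_j^\pm-Z_j^\pm).$$
By convexity and the conditional Jensen inequality, $\mathbb E\,\mathrm e^{\lambda X_j^\pm(z)}\le\mathbb E\,\mathrm e^{\lambda Y_j^\pm}$. Thus $X_j^\pm(z)$ is admissible. With $X_j=\bar x_j$ for $j\notin\mathfrak u$, define
$$\psi(\boldsymbol z):=\sum_{\boldsymbol\sigma\in\{+,-\}^{\mathfrak u}}\Big(\prod_{j\in\mathfrak u}\sigma_j\Big)F\big[(X_j^{\sigma_j}(z_j))_j\big],\qquad\boldsymbol z\in[0,1]^{\mathfrak u}.$$
Then $\psi(\mathbf 1)=\Delta_{\boldsymbol\ell}F$.

By (3.1), $Y_j^+$ and $Y_j^-$ have the same cell probabilities, cell means, and conditional central moments of orders below $m_{\ell_j}$. Lemma 3.1 therefore shows that $\partial_{z_j}^i\psi$ vanishes on the whole face $z_j=0$ for $0\le i<m_{\ell_j}$. Taylor's formula in each variable gives
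$$\psi(\mathbf 1)=\int_{[0,1]^{\mathfrak u}}\partial^{\boldsymbol m}\psi(\boldsymbol z)\prod_{j\in\mathfrak u}\frac{(1-z_j)^{m_{\ell_j}-1}}{(m_{\ell_j}-1)!}\,\mathrm d\boldsymbol z,\qquad\boldsymbol m:=(m_{\ell_j})_{j\in\mathfrak u}.$$
Since $|Y_j^\pm-Z_j^\pm|\le h_{\ell_j}$, condition (A1.3) yields $\|\partial^{\boldsymbol m}\psi\|\le2^{|\mathfrak u|}C_Fe_{\boldsymbol\ell}$. The kernel has integral $1/\boldsymbol m!\le2^{-|\mathfrak u|}$. ∎

## 4 Model problems

### 4.1 Nested integrals

*Analytic links.* Split the variables into $n+1$ consecutive blocks, with product measures $\nu^{(0)},\dots,\nu^{(n)}$. Let $\mathcal K_0,\dots,\mathcal K_n$ be compact convex subsets of Euclidean spaces, and let $f\in\mathcal G(R,\beta,\boldsymbol b)$ take values in $\mathcal K_n$. Let $g_i$ be real analytic near $\mathcal K_i$, with $g_i(\mathcal K_i)\subseteq\mathcal K_{i-1}$. We consider
$$F(\boldsymbol\nu):=\int g_1\Big(\int g_2\Big(\cdots g_n\Big(\int f\,\mathrm d\nu^{(n)}\Big)\cdots\Big)\mathrm d\nu^{(1)}\Big)\mathrm d\nu^{(0)}.\tag{4.1}$$

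*Unbounded depth.* Let $f\in\mathcal G(R,\beta,\boldsymbol b)$ be real-valued and let $|\gamma_j|\le\gamma$. Put $V_d:=f$ and
$$V_{j-1}(x_1,\dots,x_{j-1}):=\frac1{\gamma_j}\log\int\mathrm e^{\gamma_jV_j(x_1,\dots,x_j)}\,\mathrm d\nu_j(x_j),\qquad F(\boldsymbol\nu):=V_0.\tag{4.2}$$
For $\gamma_j=0$ the step is an ordinary integral. This recursion covers dynamic entropic risk measures as well as entropy-regularized control problems and games.

### 4.2 Multistage control

Let $H=H_0\oplus\dots\oplus H_d$ be a real separable Hilbert space. The variables $x_1,\dots,x_d$ are revealed one at a time. A control $v=(v_0,\dots,v_d)$ is *adapted* if $v_j$ depends only on $x_1,\dots,x_j$. We minimize
$$\mathbb E\big[\tfrac12\langle A(\boldsymbol x)v,v\rangle-\langle g(\boldsymbol x),v\rangle+f(\boldsymbol x)\big]\tag{4.3}$$
over square-integrable adapted controls. Here $A,g,f\in\mathcal G(R,\beta,\boldsymbol b)$, and $A(\boldsymbol x)$ is self-adjoint with $A(\boldsymbol x)\ge\alpha>0$. Tracking problems for linear PDEs with random coefficients lead to such objectives. No Markov structure is assumed. Let $F(\boldsymbol\nu)$ consist of the minimal value and the optimal first decision $v_0$.

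### 4.3 Sequential Bayesian design

Let $\boldsymbol\theta\in U^s$ be the unknown parameter. Partition $\{1,\dots,k\}$ into consecutive nonempty blocks $N_1,\dots,N_T$. At stage $t$ we choose a design $\xi_t$ from a finite set $\Xi$ and observe
$$y_i=G_i(\boldsymbol\theta,\xi_t)+\eta_i,\qquad i\in N_t,$$
where the $\eta_i$ are independent standard normal variables.

**Assumption 4.1.**

- **(A2.1)** The prior density is proportional to $\mathrm e^{f_0}$, with $f_0\in\mathcal G(R,\beta,\boldsymbol b)$.
- **(A2.2)** $G_i(\cdot,\xi)\in\mathcal G(a_i,\beta,\boldsymbol b)$ for all $i$ and $\xi$, where $\boldsymbol a$ is nonincreasing.
- **(A2.3)** $\boldsymbol a,\boldsymbol b\in\ell^p(\mathbb N)$ for some $0<p\le\min\{2/3,1/\beta\}$.

For example, the solution $u$ of the affine-parametric diffusion problem lies in $\mathcal G(C,1,\boldsymbol b)$ as an $H_0^1$-valued function [4]. If $G_i=\mathcal O_{i,\xi}(u)/\sigma_i$ with bounded linear functionals $\mathcal O_{i,\xi}$ and noise levels $\sigma_i$, then $\boldsymbol a$ is a majorant of the signal-to-noise ratios $C\max_\xi\|\mathcal O_{i,\xi}\|/\sigma_i$. For a fixed number of observations no decay is needed, since $\boldsymbol a$ may be finitely supported. The range of $p$ contains that of the sparse tensor theorem in [15].

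A policy draws $\xi_t$ from a distribution $q_t$ that depends on the history $\mathcal H_{t-1}$ of earlier designs and data. For $\tau>0$ we maximize
$$\mathcal I(\boldsymbol\theta;\mathcal H_T)-\tau\sum_{t=1}^T\mathbb E\,D_{\rm KL}\big(q_t\,\|\,\mathrm{Unif}(\Xi)\big).\tag{4.4}$$

We write the dynamic program for general reference laws of the $\theta_j$ and $y_i$. Let $\mathbb E_t$ denote integration over $(y_i)_{i\in N_t}$ with respect to the reference laws, and put
$$\Psi_0:=f_0,\qquad\Psi_t:=\sum_{i\in N_t}y_iG_i(\boldsymbol\theta,\xi_t),\qquad\lambda_t:=\Psi_t-\log\mathbb E_t\mathrm e^{\Psi_t}.$$
The posterior $\pi_t$ has density proportional to $\exp(\Psi_0+\lambda_1+\dots+\lambda_t)$ with respect to the reference law of $\boldsymbol\theta$. The predictive density is $L_t:=\pi_{t-1}(\mathrm e^{\lambda_t})$. Starting from $V_T:=0$, define
$$J_t:=\mathbb E_t\big[\pi_{t-1}(\lambda_t\mathrm e^{\lambda_t})-L_t\log L_t+L_tV_t\big],\qquad V_{t-1}:=\tau\log\Big(\frac1{|\Xi|}\sum_{\xi_t\in\Xi}\mathrm e^{J_t/\tau}\Big).\tag{4.5}$$
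The first two terms of $J_t$ form the EIG of stage $t$ given the history.

Uniform reference laws for the $\theta_j$ and standard normal ones for the $y_i$ give the original model. By the chain rule for mutual information and the Gibbs variational principle, the maximum of (4.4) is then $V_0$, attained by $q_t\propto\mathrm e^{J_t/\tau}$. We set $F:=(J_1(\xi))_{\xi\in\Xi}$, with the maximum norm. Note that $V_0$ is a 1-Lipschitz function of $F$.

All reference laws for the data used below satisfy
$$\mathbb E\,\mathrm e^{\lambda y_i}\le\mathrm e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{4.6}$$
Put $\alpha_t:=\sum_{i\in N_t}a_i$, $Y_t:=\sum_{i\in N_t}a_i|y_i|$, and $B_t:=Y_t+\log\mathbb E_t\mathrm e^{Y_t}$. If $\alpha_t>0$, Jensen's inequality and (4.6) give $\mathbb E_t\mathrm e^{cY_t/\alpha_t}\le2\mathrm e^{c^2/2}$ for every $c>0$. In particular, $\log\mathbb E_t\mathrm e^{Y_t}\le\mathbb E_t[Y_t\mathrm e^{Y_t}]\le C\alpha_t$. With constants depending only on $\|\boldsymbol a\|_1$, it follows that
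$$|\lambda_t|,\,|\log L_t|\le B_t,\qquad\mathbb E_t\mathrm e^{4B_t}\le C,\qquad\mathbb E_t[B_t\mathrm e^{2B_t}]\le C\alpha_t,\qquad0\le V_t\le C.\tag{4.7}$$
The last bound holds because the EIG of stage $t$ lies in $[0,C\alpha_t]$.

### 4.4 Truncating the data

**Lemma 4.2.** *For $\varepsilon\in(0,\frac12)$ there are $k_0\le C/\varepsilon$ and $1\le K\le C\sqrt{\log(1/\varepsilon)}$ with the following property. Deleting the observations $i>k_0$ and conditioning the normal reference laws on $[-K,K]$ changes $F$ by at most $\varepsilon/2$. The constant depends only on $\|\boldsymbol a\|_1$.*

*Proof.* Given any past, observation $i$ contributes between $0$ and $a_i^2/2$ to the information. Hence the deletion lowers $J_t$, at the stage containing $k_0$, by an amount in $[0,\frac12\sum_{i>k_0}a_i^2]$. The earlier steps of (4.5) are nonexpansive in the supremum norm. Since $a_i\le\|\boldsymbol a\|_1/i$, some $k_0\le C/\varepsilon$ makes the change at most $\varepsilon/4$. We may now assume $T\le k\le k_0$.

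Let $\zeta:=k_0\mathrm e^{-K^2/4}\le1$, and mark the conditioned model by hats. For $|g|\le a_1$, conditioning multiplies $\mathbb E\,\mathrm e^{gy_i}$ by
$$\mathbb P(|g+\eta_i|\le K)\big/\mathbb P(|\eta_i|\le K)=\exp\big(\mathcal O(\mathrm e^{-K^2/4})\big).$$
Along histories with all $|y_i|\le K$, the quantities $\lambda_t$, $\log L_t$, and the logarithms of the posterior and reference densities therefore change by $\mathcal O(\zeta)$.

By (4.7), the integrand of $J_t$ is bounded by $C\mathrm e^{2B_t}$. With $V_t$ held fixed, it changes by at most $C\zeta\mathrm e^{2B_t}$. By the Cauchy–Schwarz inequality, data outside the box contribute at most $C(k_0\mathrm e^{-K^2/2})^{1/2}\le C\zeta$ to $J_t$. Since $\widehat{\mathbb E}_t\widehat L_t=1$, taking suprema over histories in the box gives
$$\sup|V_{t-1}-\widehat V_{t-1}|\le\sup|J_t-\widehat J_t|\le\sup|V_t-\widehat V_t|+C\zeta.$$
The total change is at most $Ck_0^2\mathrm e^{-K^2/4}$, which is at most $\varepsilon/4$ for a suitable $K$ of the stated size. ∎

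## 5 Parametric regularity

Each model problem is a holomorphic function of the array of model values at the nodes. The task is to find a radius of holomorphy that does not shrink with the number of stages.

### 5.1 Two auxiliary estimates

The first lemma is proved in Appendix A.

**Lemma 5.1.** *Let $\varphi$ be a smooth map from a neighborhood of $\boldsymbol 0\in\mathbb R^d$ into a complex Banach space, with $\|\partial^{\boldsymbol m}\varphi(\boldsymbol 0)\|\le R(|\boldsymbol m|!)^\beta\boldsymbol b^{\boldsymbol m}$ for $\boldsymbol m\ne\boldsymbol 0$. Let $\Phi$ be holomorphic on the open ball of radius $\rho$ about $\varphi(\boldsymbol 0)$, with $\|\Phi-\Phi(\varphi(\boldsymbol 0))\|\le C_\Phi$. Put $\Gamma:=\mathrm eR/\rho$ and $\beta_*:=\max\{\beta,3/2\}$. Then, for all $\boldsymbol m\ne\boldsymbol 0$ and $\kappa>0$,*
$$\|\partial^{\boldsymbol m}(\Phi\circ\varphi)(\boldsymbol 0)\|\le C_\Phi\,(|\boldsymbol m|!)^\beta\big((1+\Gamma)\boldsymbol b\big)^{\boldsymbol m},\tag{5.1}$$
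$$\|\partial^{\boldsymbol m}(\Phi\circ\varphi)(\boldsymbol 0)\|\le C_\Phi\,\mathrm e^{\Gamma^2/(2\kappa^2)}(|\boldsymbol m|!)^{\beta_*}\big((1+\kappa)\boldsymbol b\big)^{\boldsymbol m}.\tag{5.2}$$

The second lemma says that a logarithmic average does not enlarge small complex perturbations.

**Lemma 5.2.** *For $\rho\le1$, the image of the disc $\{|z|\le\rho\}$ under $\exp$ is convex. In particular, a complex random variable $Z$ with $|Z|\le\rho$ satisfies $|\operatorname{Log}\mathbb E\,\mathrm e^Z|\le\rho$.*

*Proof.* A holomorphic function $g$ with $g'(0)\ne0$ maps a disc about $0$ conformally onto a convex set if $\operatorname{Re}(1+zg''/g')>0$ there [5, Chapter 2]. For $g=\exp$ this reads $1+\operatorname{Re}z>0$. ∎

### 5.2 Regularity of the nested integrals and the control problem

**Lemma 5.3.** *The functionals of (4.1), (4.2), and (4.3) satisfy (A1.1)–(A1.3) with $C_F=C$ and with $\boldsymbol b$ replaced by $C\boldsymbol b$. The constant depends only on $R$ and, respectively, on $(g_i,\mathcal K_i)_i$, on $\gamma$, or on $\alpha$.*

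*Proof.* Let $\Omega:=\prod_j\Omega_j$. Let $\varphi(\boldsymbol z)$ be the array, indexed by $\Omega$, of the values of $f$ or of $(A,g,f)$ at $(X_j+z_jW_j)_j$. In the maximum norm, $\varphi$ satisfies the hypothesis of Lemma 5.1. By (5.1), condition (A1.3) follows once we find suitable $\rho$ and $C_\Phi$ for the map $\Phi$ from arrays to values of $F$.

For (4.1), each $g_i$ is holomorphic and Lipschitz on a complex neighborhood of $\mathcal K_i$, and averages are nonexpansive. Hence $\rho$ and $C_\Phi$ depend only on $(g_i,\mathcal K_i)_i$.

For (4.2), mark perturbed quantities by tildes. Then
$$\widetilde V_{j-1}-V_{j-1}=\gamma_j^{-1}\operatorname{Log}\mathbb E'\exp\big(\gamma_j(\widetilde V_j-V_j)\big),$$
where $\mathbb E'$ is the average over $\Omega_j$ tilted by the positive weight $\mathrm e^{\gamma_jV_j}$. By Lemma 5.2, a perturbation of size at most $1/\gamma$ never grows. We may take $\rho=C_\Phi=1/\gamma$.

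In both cases (A1.2) is clear. Condition (A1.1) follows by induction over the levels, since weak convergence implies uniform convergence of the partial integrals of a continuous function on a cube.

For (4.3), realize the $x_j$ on any product probability space. Allowing $v_j$ to depend on the first $j$ factors of this space does not change the minimizer. Indeed, by independence $\mathbb E[v\mid\boldsymbol x]$ is adapted to $\boldsymbol x$, and by convexity its cost is no larger. Let $P$ be the orthogonal projection in $L^2$ onto this enlarged space of controls. On the range of $P$ we have $PA\ge\alpha$, and
$$v=(PA)^{-1}Pg,\qquad F=\big(\mathbb E[f-\tfrac12\langle g,v\rangle],\,v_0\big).$$
This formula gives (A1.2). By a Neumann series it extends holomorphically to complex perturbations of $(A,g,f)$ of maximum norm below $\rho=\alpha/2$. The extension is bounded in terms of $\alpha$ and $R$.

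Finally, realize weakly convergent marginals by their quantile functions on $[0,1]^d$. The data $A_n,g_n,f_n$ then converge boundedly almost everywhere, so $\alpha\|v^{(n)}-v\|_{L^2}\le\|(A_n-A)v\|_{L^2}+\|g_n-g\|_{L^2}\to0$. This proves (A1.1). ∎

### 5.3 Regularity of the design problem

In (4.5), a complex perturbation also affects the transition probabilities, and each stage inherits the perturbation of the posterior from all earlier stages. The next proof shows that the inherited part enters stage $t$ with the summable factor $\alpha_t$.

**Lemma 5.4.** *Let the reference laws be those of random variables on finite probability spaces, and assume (4.6). Regard $F$ as a function of the arrays $(\Psi_0,\dots,\Psi_T)$, with the norm $\sum_t\max|\Psi_t|$. There is $\rho>0$, depending only on $\tau$ and $\|\boldsymbol a\|_1$, such that $F$ extends holomorphically to the ball of radius $\rho$ about the given arrays. On this ball it differs from its value at the center by at most $\tau$.*

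*Proof.* Mark perturbed quantities by tildes. Put $u_t:=\max|\widetilde\Psi_t-\Psi_t|$ and suppose that $\sum_tu_t<\rho\le1/6$. Each perturbed logarithm is defined as the unperturbed one plus the principal logarithm of the quotient. We will see that all these quotients lie in the image of the closed unit disc under $\exp$. This set lies in the right half-plane, so every step is holomorphic.

Applying Lemma 5.2 to the normalization of the likelihood, and then to that of the posterior, gives
$$|\widetilde\lambda_t-\lambda_t|\le2u_t,\qquad\widetilde\pi_{t-1}=\mathrm e^{S}\pi_{t-1}\quad\text{with}\quad|S|\le4\rho,\quad\pi_{t-1}(\mathrm e^S)=1.$$
Moreover, $\widetilde L_t/L_t=\pi_t(\exp(S+\widetilde\lambda_t-\lambda_t))$, and the exponent has modulus at most $6\rho\le1$. By the convexity in Lemma 5.2, the logarithm has modulus at most $B_t+1$ on the whole segment from $L_t$ to $\widetilde L_t$.

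Using $\pi_{t-1}(\mathrm e^S-1)=0$ in the first line, we obtain
$$\begin{aligned}
\widetilde L_t-L_t&=\pi_{t-1}\big((\mathrm e^S-1)(\mathrm e^{\lambda_t}-1)\big)+\pi_{t-1}\big(\mathrm e^S(\mathrm e^{\widetilde\lambda_t}-\mathrm e^{\lambda_t})\big),\\
\widetilde\pi_{t-1}(\widetilde\lambda_t\mathrm e^{\widetilde\lambda_t})-\pi_{t-1}(\lambda_t\mathrm e^{\lambda_t})&=\pi_{t-1}\big((\mathrm e^S-1)\lambda_t\mathrm e^{\lambda_t}\big)+\pi_{t-1}\big(\mathrm e^S(\widetilde\lambda_t\mathrm e^{\widetilde\lambda_t}-\lambda_t\mathrm e^{\lambda_t})\big),\\
|\widetilde L_t\log\widetilde L_t-L_t\log L_t|&\le(2+B_t)\,|\widetilde L_t-L_t|.
\end{aligned}$$
Each left-hand side therefore has modulus at most $C(\rho B_t+u_t)\mathrm e^{2B_t}$. By (4.7), the $\mathbb E_t$-mean of this bound is at most $\epsilon_t:=C(\rho\alpha_t+u_t)$. Note that $\sum_t\epsilon_t\le C\rho$.

Let $D_t:=\max|\widetilde V_t-V_t|$, so that $D_T=0$. Since $\mathbb E_t|\widetilde L_t|\le1+\epsilon_t$ and $0\le V_t\le C$,
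$$|\widetilde J_t-J_t|\le(1+\epsilon_t)D_t+C_1\epsilon_t.$$
If the right-hand side is at most $\tau$, then Lemma 5.2, applied with the probabilities $q_t\propto\mathrm e^{J_t/\tau}$, shows that it also bounds $D_{t-1}$. Choose $\rho$ so that $C_1(\mathrm e^{C\rho}-1)\le\tau$. Backward induction then bounds both $|\widetilde J_t-J_t|$ and $D_{t-1}$ by
$$C_1\Big(\prod_{i\ge t}(1+\epsilon_i)-1\Big)\le\tau.\qquad∎$$

After the truncation of Lemma 4.2, we use the variables $\boldsymbol x:=(\boldsymbol\theta,\boldsymbol y/(2K))\in U^{s+k}$. The measures $\mu_j$ are uniform for the parameters and rescaled truncated normal for the data. Let $\boldsymbol c:=(b_1,\dots,b_s,a_1,\dots,a_k)$.

**Lemma 5.5.** *For every $\kappa>0$, the truncated design functional satisfies Assumption 2.1 with Gevrey exponent $\beta_*$, the sequence $(1+\kappa)\boldsymbol c$, and*
$$C_F=\tau\exp\big(C(K^2+R^2)/\kappa^2\big),\qquad\omega=2+\log_2|\Xi|.$$
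*Here $C$ depends only on $\tau$ and $\|\boldsymbol a\|_1$, and $C_W$ only on $|\Xi|$.*

*Proof.* Conditions (A1.1) and (A1.2) follow as for the nested integrals. The truncated normal law satisfies (4.6), because it is symmetric and $\cosh(\lambda y)$ increases with $|y|$. Hence all admissible laws satisfy (4.6) after rescaling, and Lemma 5.4 applies.

The arrays $\Psi_t$ are linear in the data. In the norm of Lemma 5.4, a derivative that displaces only parameter nodes is bounded by $(R+K\|\boldsymbol a\|_1)(|\boldsymbol m|!)^\beta\boldsymbol c^{\boldsymbol m}$. A derivative of total order one in the data nodes is bounded by $2K(|\boldsymbol m|!)^\beta\boldsymbol c^{\boldsymbol m}$. All other derivatives vanish. Now (5.2) gives (A1.3).

An observation with reference law $\delta_0$ drops out of $\Psi_t$. If all observations of a stage drop out, then $\lambda_t=0$ and $V_{t-1}=V_t$, so the stage can be skipped. At most $\log_2M$ observations remain. There are therefore at most $M|\Xi|^{\log_2M}$ pairs of a parameter node and a complete history, each requiring $\mathcal O(1+\log M)$ work. This proves (A1.4). ∎

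## 6 Sparse tensor product cubature for nonlinear functionals

For a threshold $\chi\in(0,1]$, define
$$\mathcal Q_\chi F:=\sum_{\boldsymbol\ell:\ e_{\boldsymbol\ell}\ge\chi}\Delta_{\boldsymbol\ell}F.$$
The functional is evaluated only at probability measures. Negative coefficients appear only when the results are combined.

**Theorem 6.1.** *Let Assumption 2.1 hold with $\boldsymbol b\in\ell^p(\mathbb N)$ and $0<p\le1/\beta$, and choose $r>(\omega+1)/p$. For every $\varepsilon\in(0,C_F]$ there is $\chi$ such that*
$$\|F(\boldsymbol\mu)-\mathcal Q_\chi F\|\le\varepsilon\qquad\text{and}\qquad\text{work}\le C\,C_W\,(C_F/\varepsilon)^{p/(2-p)}.$$
*The constant $C$ depends only on $\boldsymbol b$, $p$, $\omega$, and $r$. The same constant is valid for every $d$ and for every selection of entries of $\boldsymbol b$.*

*Proof.* Let $M_{\boldsymbol\ell}:=\prod_{j\in\mathfrak u}r2^{\ell_j-1}$. The difference $\Delta_{\boldsymbol\ell}F$ has $2^{|\mathfrak u|}\le M_{\boldsymbol\ell}$ terms, so it costs at most $CC_WM_{\boldsymbol\ell}^{\omega+1}$. We first bound
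$$S:=\sum_{\boldsymbol\ell\in\mathbb N_0^d}e_{\boldsymbol\ell}^{p/2}M_{\boldsymbol\ell}^{\omega+1}.$$
Write $\sum_{j\in\mathfrak u}m_{\ell_j}=2n$. Since $\beta p\le1$,
$$((2n)!)^{\beta p/2}\le2^nn!=\int_0^\infty(2x)^n\mathrm e^{-x}\,\mathrm dx.$$
Under this integral the sum over $\boldsymbol\ell$ factorizes:
$$S\le\int_0^\infty\mathrm e^{-x}\prod_{j=1}^d\Big(1+2xb_j^p\,r^{\omega+1}+(2xb_j^p)^r\sum_{\ell\ge2}2^{(2-\ell)rp}(r2^{\ell-1})^{\omega+1}\Big)\mathrm dx.$$
The inner series converges because $rp>\omega+1$. Hence, for some $c=c(r,p,\omega)$,
$$S\le S_*:=\int_0^\infty\mathrm e^{-x}\prod_{j\ge1}(1+cxb_j^p)^r\,\mathrm dx.$$
Choose $j_0$ with $rc\sum_{j>j_0}b_j^p\le\frac12$. The product is at most $\mathrm e^{x/2}$ times a polynomial of degree $rj_0$, so $S_*<\infty$.

The sum of $\Delta_{\boldsymbol\ell}F$ over $\{0,\dots,L\}^d$ telescopes to $F(\boldsymbol Q_{(L,\dots,L)})$, which tends to $F(\boldsymbol\mu)$ by (A1.1). Since $e_{\boldsymbol 0}=1\ge\chi$, Lemma 3.2 gives
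$$\|F(\boldsymbol\mu)-\mathcal Q_\chi F\|\le C_F\sum_{e_{\boldsymbol\ell}<\chi}e_{\boldsymbol\ell}\le C_FS_*\chi^{1-p/2}.$$
The work is at most
$$CC_W\sum_{e_{\boldsymbol\ell}\ge\chi}M_{\boldsymbol\ell}^{\omega+1}\le CC_WS_*\chi^{-p/2}.$$
Take $\chi:=(\varepsilon/(C_FS_*))^{2/(2-p)}$. ∎

*Remark.* The proof shows that $M_{\boldsymbol\ell}^{\omega+1}\le S_*\chi^{-p/2}$ for every rule used. Condition (A1.4) remains true when $\omega$ is increased. For any $\delta>0$ we can therefore arrange that every discrete problem has only $\mathcal O(\varepsilon^{-\delta})$ scenarios. These problems can be solved independently of one another.

**Corollary 6.2.** *Let $\boldsymbol b\in\ell^p(\mathbb N)$ with $p\le1/\beta$, and let $\varepsilon\in(0,\frac12)$.*

1. *The nested integrals (4.1) and (4.2) can be computed to accuracy $\varepsilon$ with work $C\varepsilon^{-p/(2-p)}$.*
2. *The value and the optimal first decision of (4.3) can be computed to accuracy $\varepsilon$ with work $C\varepsilon^{-p/(2-p)}\log(1/\varepsilon)$. Here an application of $A(\boldsymbol x)$ or a vector operation in $H$ counts as one unit.*

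*The constants are independent of $d$. For (4.2) and (4.3) they are thus independent of the number of stages.*

*Proof.* By Lemma 5.3 only the cost remains to be checked. For (4.1) and (4.2) it is $\mathcal O(M)$, since the steps of (4.2) with a Dirac measure can be skipped.

For (4.3), use the iteration $v\leftarrow v-R^{-1}P(Av-g)$, which contracts by the factor $1-\alpha/R$. At most $\log_2M$ stages branch, so one step costs $\mathcal O(M(1+\log M))$. The combination has $N\le C\varepsilon^{-p/(2-p)}$ terms with coefficients $\pm1$. Each is computed to accuracy $\varepsilon/(2N)$ in $\mathcal O(\log(1/\varepsilon))$ steps. Apply Theorem 6.1 with $\omega=2$ and tolerance $\varepsilon/2$. ∎

**Theorem 6.3.** *Let Assumption 4.1 hold, and let $\tau,\delta>0$ and $\varepsilon\in(0,\frac12)$. The maximum of (4.4) over all adaptive policies, and the action values $J_1(\xi)$, can be computed deterministically to accuracy $\varepsilon$ with work at most*
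$$C\,\mathrm e^{\delta R^2}\,\varepsilon^{-\frac p{2-p}-\delta}.$$
*The constant depends on $\boldsymbol a,\boldsymbol b,p,\tau,|\Xi|$, and $\delta$. It is independent of the parameter dimension $s$, the number of observations $k$, and the horizon $T$.*

*Proof.* Truncate by Lemma 4.2, so that $K^2\le C\log(1/\varepsilon)$. In Lemma 5.5, choose $\kappa$ so large that $C_F\le(1+\tau)\mathrm e^{\delta R^2}\varepsilon^{-\delta}$, and use this upper bound as $C_F$. The choice of $\kappa$ depends only on $\delta$, $\tau$, and $\|\boldsymbol a\|_1$.

The sequence $(1+\kappa)\boldsymbol c$ is a selection from a fixed $\ell^p$ sequence, and $p\le1/\beta_*$ by (A2.3). Theorem 6.1 with tolerance $\varepsilon/2$ gives the claim, since $p/(2-p)\le1$. ∎

For instance, if $\beta=1$ and $a_j,b_j=\mathcal O(j^{-2})$, the sequential problem is solved with error $\mathcal O(N^{-3+\delta})$ in terms of the total work $N$. The same method executes the policy.

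**Corollary 6.4.** *Under the same assumptions, let the data be generated by the model under any policy. At each stage $t$, the action values $J_t$ at the observed history can be computed to accuracy $\varepsilon$ with expected work $C\varepsilon^{-p/(2-p)-\delta}$, where $C$ is independent of $s,k,T$, and $t$. The resulting design probabilities are within a factor $\mathrm e^{\pm2\varepsilon/\tau}$ of the optimal ones.*

*Proof.* The remaining stages form a problem of the same type, with $f_0$ replaced by $f_0+\sum_i(y_iG_i-G_i^2/2)$, summed over the past observations. By the Leibniz rule, $G_i^2\in\mathcal G(a_i^2,\beta,2\boldsymbol b)$. Since $|y_i|\le a_i+|\eta_i|$, Assumption 4.1 holds with $2\boldsymbol b$ and
$$R':=R+\tfrac32\|\boldsymbol a\|_2^2+\sum_ia_i|\eta_i|.$$
We may assume that $\delta$ is small. Jensen's inequality then bounds $\mathbb E\,\mathrm e^{\delta R'^2}$ in terms of $R$ and $\|\boldsymbol a\|_1$, and Theorem 6.3 applies. ∎

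## 7 Lower bounds

In this section the parameters are uniformly distributed and $a_j=b_j=j^{-q}$ with $q>\max\{\beta,3/2\}$. Section 6 then gives the error $\mathcal O(N^{1-2q+\delta})$ for work $N$. A standard fooling argument shows that this exponent is optimal.

**Proposition 7.1.** *For each of (4.2), (4.3), and (4.4), every deterministic algorithm that uses $N$ evaluations of the model has worst-case error at least $cN^{1-2q}$. The worst case is taken over all dimensions and all models with $R=\alpha=1$.*

*Proof.* Work in dimension $2N$. Run the algorithm on the zero model, with $A$ the identity in (4.3), and let $\boldsymbol x^1,\dots,\boldsymbol x^N$ be the evaluation points. Let $\boldsymbol w$ be an extreme point of
$$\{\boldsymbol w\in[-1,1]^{2N}:\ \boldsymbol w\cdot\boldsymbol x^n=0\text{ for }n=1,\dots,N\}.$$
At least $N$ of its entries equal $\pm1$. The function $G(\boldsymbol x):=(2N)^{-q}\boldsymbol w\cdot\boldsymbol x$ vanishes at the evaluation points. It satisfies $|G|\le\frac12$ and $G,G^2\in\mathcal G(1,\beta,\boldsymbol b)$, and $\int G^2\ge N(2N)^{-2q}/12$.

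Taking $f=G^2$ proves the claim for (4.2) with $\gamma_j=0$, and for (4.3). For (4.4), take one observation $y=G(\boldsymbol\theta)+\eta$, the same for every design. Pinsker's inequality gives
$$\mathcal I(\boldsymbol\theta;y)\ge2\operatorname{Var}\mathbb P(y>0\mid\boldsymbol\theta)\ge c\operatorname{Var}G.\qquad∎$$

The usual discretization of a multistage problem replaces the law of $\boldsymbol x$ by one finitely supported measure, called a scenario tree. Such a method needs $\exp(c\varepsilon^{-1/(2q-1)})$ scenarios in the worst case, however the tree is chosen.

**Proposition 7.2.** *For every $M\ge2$ there is an instance of (4.3) with $R=\alpha=1$ and the following property. Replacing the law of $\boldsymbol x$ by any probability measure on $U^d$ with at most $M$ atoms changes the minimal value by at least $c(\log M)^{1-2q}$.*

*Proof.* Let $d:=\lceil24\log M\rceil$ and take the cost $\frac12\sum_{j=1}^d(v_{j-1}-d^{-q}x_j)^2$. Under any law of $\boldsymbol x$, the minimal value is
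$$\tfrac12d^{-2q}\sum_{j=1}^d\mathbb E\operatorname{Var}(x_j\mid x_1,\dots,x_{j-1}).$$
For the uniform law this equals $d^{1-2q}/24$.

A discrete law on $U$ whose largest atom has mass $w$ has variance at most $1-w\le-\log w$, which is at most its entropy. By the chain rule for entropy, the sum above is at most $\log M$ for a measure with $M$ atoms. Its minimal value is thus at most $d^{1-2q}/48$. ∎

Finally, we consider the unregularized design problem, $\tau=0$. Following an optimal policy for $n$ stages and choosing designs uniformly afterwards shows that its value exceeds $V_0$ by at most
$$\tau n\log|\Xi|+\tfrac12\sum_{i>n}a_i^2.$$
The effect of the regularization therefore vanishes as $\tau\to0$, uniformly in $T$. The algebraic rate does not survive this limit.

**Proposition 7.3.** *Let $\tau=0$, $|\Xi|=3$, and let the forward maps be linear. Unless P = NP, no algorithm computes the maximum of (4.4) to accuracy $\varepsilon$ in time polynomial in $s$, $k$, and $1/\varepsilon$.*

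*Proof.* Three-dimensional matching is NP-complete even if each element lies in at most three triples [8, problem SP1]. Consider an instance with three sets of size $T$. We may assume that every element lies in some triple.

Index the stages by the first set and the $2T$ parameters by the other two. At each stage, the design selects a triple that contains the element of that stage. We then observe $\sigma\theta_j+\eta$ for each of the other two elements $j$ of the triple. With $\sigma:=(2T)^{-2\lceil q\rceil}$ and $f_0=0$, Assumption 4.1 holds.

The posterior remains a product measure. For a bounded input of variance $v$, the information in such an observation is $\sigma^2v/2-\sigma^4v^2/4+\mathcal O(\sigma^6)$ [13]. The first observation of a parameter therefore yields
$$I_1=\tfrac12\log(1+\sigma^2/12)+\mathcal O(\sigma^6).$$
A parameter that was observed once or twice before has posterior density proportional to $\exp(h\theta-\lambda\theta^2/2)$, with $\sigma^2\le\lambda\le2\sigma^2$. By Lemma A.1 and the Gaussian capacity bound, observing it again yields, for large $T$, at most
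$$\tfrac12\log\big(1+\sigma^2(\tfrac1{12}-c\sigma^2)\big)\le I_1-c'\sigma^4.$$

If a perfect matching exists, the optimal value is $2TI_1$. Otherwise some parameter is observed twice along every history, and the value is at most $2TI_1-c'\sigma^4$. Since $T\sigma^6=o(\sigma^4)$, the accuracy $\varepsilon=\sigma^5$ distinguishes the two cases for large $T$. ∎

## 8 Conclusions

Sparse tensor product cubature does not require the quantity of interest to be linear in the measure. Regularity with respect to the nodes and a discrete solver of polynomial cost suffice for the optimal rate of a single integral. In particular, the regularized optimal policy of a sequential Bayesian design problem has essentially the same complexity exponent as a prior mean.

The results concern rates in $\varepsilon$. The constants may be very large for strong signals or small $\tau$, and uniformity in the horizon relies on the summability of the signal amplitudes. We have not included the discretization error of the PDE or numerical experiments. Continuous design sets and constrained or nonquadratic control problems would need their own verification of Assumption 2.1.

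## Appendix A Technical results

*Proof of Lemma 5.1.* Cauchy's estimate on a polydisc of radii $\rho/j$ shows that the $j$th derivative of $\Phi$ at $\varphi(\boldsymbol 0)$ has multilinear norm at most $C_\Phi(j/\rho)^j\le C_\Phi\,j!\,(\mathrm e/\rho)^j$.

Let $n:=|\boldsymbol m|$ and apply Faà di Bruno's formula in its set partition form. The factor $j!$ turns partitions into ordered partitions, so
$$\|\partial^{\boldsymbol m}(\Phi\circ\varphi)(\boldsymbol 0)\|\le C_\Phi\boldsymbol b^{\boldsymbol m}\sum_{j=1}^n\Gamma^j\sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}n!\prod_{i=1}^j(n_i!)^{\beta-1}\le C_\Phi\boldsymbol b^{\boldsymbol m}\,n!\sum_{j=1}^n\binom{n-1}{j-1}\Gamma^j\big((n-j+1)!\big)^{\beta-1}.$$
Bounding $(n-j+1)!$ by $n!$ gives (5.1). For (5.2), use instead
$$\Gamma^j\le\kappa^j\sqrt{j!}\;\mathrm e^{\Gamma^2/(2\kappa^2)}\qquad\text{and}\qquad j!\,(n-j+1)!\le n!.\qquad∎$$

**Lemma A.1.** *Let $v(h,\lambda)$ be the variance of the density on $U$ proportional to $\exp(h\theta-\lambda\theta^2/2)$. There are $c,\lambda_0>0$ such that $v(h,\lambda)\le\frac1{12}-c\lambda$ for all $h\in\mathbb R$ and $0\le\lambda\le\lambda_0$.*

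*Proof.* Differentiating $\log(\sinh(h/2)/(h/2))$ twice and using the product formula for $\sinh$ gives
$$v(h,0)=\frac1{h^2}-\frac1{4\sinh^2(h/2)}=\sum_{n\ge1}\frac{2(4\pi^2n^2-h^2)}{(4\pi^2n^2+h^2)^2}.$$
Thus $v(h,0)<\frac1{12}$ for $h\ne0$, and $v(h,0)\to0$ as $|h|\to\infty$. Since $\partial_\lambda v(0,0)=-\frac12\operatorname{Var}(\theta^2)<0$, the claim holds for $|h|\le h_0$ with some $h_0>0$. For $|h|>h_0$, the value $v(h,0)$ is bounded away from $\frac1{12}$, and $\partial_\lambda v$ is uniformly bounded because $U$ is bounded. ∎
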